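\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Assumption}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bY}{{\bf Y}}
\newcommand{\mE}{\mathbb E}
\newcommand{\cb}{{\cal B}}
\newcommand{\cu}{{\cal U}}
\newcommand{\cl}{{\cal L}}

\begin{document}

\title{\bf Exact minimax constants in sparse generalized linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known upper and lower bounds for the Kullback--Leibler risk in sparse generalized linear models (GLM) differ by a power of the ratio between the largest and smallest variances of the response. We find the true constants. For every one-parameter exponential family on a compact parameter interval, the minimax risk over the least favourable design is asymptotically $n\Psi(p_0\ln(p/p_0)/n)$. Here $p_0$ is the sparsity, and $\Psi$ describes the trade-off between Bayes risk and mutual information for a single observation. This risk is attainable without knowing $p_0$ when mixtures of the family are identifiable. In logistic regression it is not, and we find the price of adaptation. We also obtain the exact worst-case constant of best subset maximum likelihood. In logistic regression it grows like the logarithm of the variance ratio, whereas the minimax constant is one.
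\end{abstract}

\section{Introduction}

Consider a GLM with $n$ observations and $p$ predictors, at most $p_0$ of which affect the response. Suppose that the response variances lie between $\cl$ and $\cu$. Abramovich \& Grinshtein (2016) showed that a penalized maximum likelihood estimator has Kullback--Leibler risk at most a multiple of $(\cu/\cl)\,p_0\ln(pe/p_0)$. For suitable designs they proved a minimax lower bound with the factor $\cl/\cu$ instead. This settles the rate but leaves the effect of the response distribution undetermined. Is sparse logistic or Poisson regression really harder than Gaussian regression? What number should replace $\cu/\cl$, and does maximum likelihood attain it?

Other general results for GLM also concern rates. See van de Geer (2008), Rigollet (2012), Lee \& Courtade (2020), Li {\em et al.} (2025) and, for the Hellinger loss, Chen (2022). In Gaussian regression, Verzelen (2012) found the rate for the least favourable design. Sharp Gaussian constants are known for orthogonal designs (Donoho {\em et al.}, 1992) and for isotropic Gaussian designs with $p_0\ln(p/p_0)=o(n)$ (Su \& Cand\`es, 2016; Guo {\em et al.}, 2024). Luneau {\em et al.} (2020) derived exact Bayesian asymptotics in sparse GLM with a given prior and a Gaussian design. We know of no earlier exact minimax formula for a general exponential family.

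We show that the answer is determined by an experiment with one observation. Let $\gamma$ be the largest ratio, over all priors, of the Bayes risk to the mutual information in that experiment. If $p/p_0\to\infty$ and $p_0\ln(p/p_0)=o(n)$, the minimax risk for the least favourable design is asymptotically $\gamma\,p_0\ln(p/p_0)$. This is one end of a formula valid for all $n$. The constant equals one for logistic and Poisson regression, however large $\cu/\cl$ is. It exceeds one whenever the second derivative of the variance function exceeds two somewhere. Maximum likelihood has a different exact constant, defined through Chernoff divergences.

Several of our tools are borrowed. Bounding risk by the chain rule for information follows Yang \& Barron (1999). The lower bound uses the soft covering argument of Wyner (1975) and Han \& Verd\'u (1993); Merhav {\em et al.} (2010) studied estimation of random codewords in Gaussian noise. Inequalities between risk and information in the Gaussian and Poisson families follow from Guo {\em et al.} (2005) and Atar \& Weissman (2012). Jiao {\em et al.} (2017) extended their identities to infinitely divisible families, but with a different loss. Our upper bound for penalized likelihood adapts the method of Barron \& Cover (1991) and Zhang (2006).

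Section \ref{sec:setup} introduces the model and the one-observation problem. Section \ref{sec:main} states the results and applies them to logistic regression. Section \ref{sec:ext} lists what remains open. Proofs are collected in the Appendix.

\section{Sparse GLM and the one-observation problem}\label{sec:setup}

\subsection{Notation and preliminaries}

We observe independent $Y_i\sim f_{\theta_i}$, $i=1,\ldots,n$, where $f_\theta(y)=\exp\{\theta y-b(\theta)\}$ is a density with respect to a nondegenerate measure $\nu$. A known dispersion parameter can be absorbed into $Y$ and $b$. The link is canonical: $\btheta=X\bbeta$ for a deterministic $n\times p$ matrix $X$.

\begin{assumption}
All $\theta_i$ belong to a compact interval $\Theta$ of positive length, contained in the interior of the natural parameter space.
\end{assumption}

Put $\cl=\min_\Theta b''$ and $\cu=\max_\Theta b''$. We do not require $b''$ to be bounded outside $\Theta$, so Poisson and gamma responses are allowed. The family and $\Theta$ are fixed throughout, and the constants $c,C,C_1$ depend only on them unless indicated otherwise.

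The log-likelihood is $\ell(\bzeta)=\sum_i\{Y_i\zeta_i-b(\zeta_i)\}$. The loss is the sum over coordinates of
$$KL(\theta,\zeta)=b(\zeta)-b(\theta)-b'(\theta)(\zeta-\theta),$$
which lies between $\cl(\theta-\zeta)^2/2$ and $\cu(\theta-\zeta)^2/2$. Estimators take values in $\Theta^n$, since clipping reduces the loss.

A model is a nonempty set $M\subset\{1,\ldots,p\}$. Let $E_M$ be the span of its columns and $S_M=E_M\cap\Theta^n$. With $\cb(p_0)=\{\bbeta:\|\bbeta\|_0\le p_0,\ X\bbeta\in\Theta^n\}$, define
$$R(X,p_0)=\inf_{\widehat\btheta}\sup_{\bbeta\in\cb(p_0)}\mE KL(X\bbeta,\widehat\btheta),\qquad R^*(n,p,p_0)=\sup_{X\in\mathbb R^{n\times p}}R(X,p_0).$$

\subsection{Bayes risk and information}

Priors have finite support unless stated otherwise. Let $\theta\sim\pi$ on $\Theta$, let $Y\sim f_\theta$, and put $f_\pi=\int f_\theta\,d\pi$. The Bayes risk and the mutual information are
$$\rho(\pi)=\inf_{\widehat\theta}\mE KL(\theta,\widehat\theta(Y)),\qquad I(\pi)=\mE\ln\frac{f_\theta(Y)}{f_\pi(Y)}.$$
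Define
\begin{equation}\label{eq:psi}
\Psi(t)=\sup\Big\{\sum_lw_l\rho(\pi_l):\ \sum_lw_lI(\pi_l)\le t\Big\},\qquad
\gamma=\sup_{\pi:\,I(\pi)>0}\frac{\rho(\pi)}{I(\pi)}.
\end{equation}
The first supremum is over finite lists of priors and probability vectors $(w_l)$.

The constant $\gamma$ is finite. Indeed, $\rho(\pi)\le\cu\,{\rm Var}(\theta)/2$, while for independent $\theta,\theta'\sim\pi$,
$$I(\pi)\ge\mE\int(\sqrt{f_\theta}-\sqrt{f_\pi})^2d\nu\ge\frac14\mE\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2d\nu\ge c\,{\rm Var}(\theta).$$
The function $\Psi$ is concave and nondecreasing, and it is constant beyond $\bar I=\sup_\pi I(\pi)<\infty$. Giving part of the weight to a point mass shows that $\Psi(t)/t\uparrow\gamma$ as $t\downarrow0$. We often use the consequences $\Psi(at)\le a\Psi(t)$ for $a\ge1$ and $\Psi(t)\ge\Psi(1)\min(t,1)$.

\section{Main results}\label{sec:main}

\subsection{General upper bound}

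For $0<\epsilon<1$ and a sufficiently large constant $C_1$, put
$$D_\epsilon(k)=k\ln(p/k)+C_1k\ln(e/\epsilon).$$

\begin{theorem}\label{th:upper}
Let $X$ be any design and $0<\epsilon<1$.
\begin{enumerate}
\item For each $1\le p_0\le p$, $\ R(X,p_0)\le(1-\epsilon)^{-1}n\Psi(D_\epsilon(p_0)/n)$.
\item There is one estimator whose risk over $\cb(p_0)$ is at most $(1-\epsilon)^{-1}\gamma D_\epsilon(p_0)$ for all $1\le p_0\le p$ simultaneously.
\end{enumerate}
\end{theorem}

With $\epsilon=1/\ln(p/p_0)$, the term containing $C_1$ is of order $p_0\ln\ln(p/p_0)$. It does not involve $n$ and is negligible as $p/p_0\to\infty$.

\subsection{Exact minimax risk for sparse models}

\begin{theorem}\label{th:exact}
As $p/p_0\to\infty$, uniformly in $n\ge1$ and $p_0\ge1$,
$$R^*(n,p,p_0)=(1+o(1))\;n\,\Psi\Big(\frac{p_0\ln(p/p_0)}{n}\Big).$$
In particular, $R^*\sim\gamma\,p_0\ln(p/p_0)$ if $p_0\ln(p/p_0)=o(n)$.
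\end{theorem}

Thus $\Psi$ gives the exact form of the transition in the rate $\min(p_0\ln(pe/p_0),n)$. To evaluate its initial slope, write $\mu=b'(\theta)$ and let $V(\mu)=b''(\theta)$ be the variance function.

\begin{theorem}\label{th:gamma}
\begin{enumerate}
\item Always $\gamma\ge1$. If $V''(\mu)>2$ for some $\mu\in b'(\Theta)$, then $\gamma>1$.
\item If $V$ is a polynomial of degree at most two, then $\gamma=1$ if and only if $V''\le2$.
\item For the exponential, geometric and hyperbolic secant families, where $V''\equiv2$, we have $\rho(\pi)=I(\pi)$ for every prior. Hence $R^*\sim\min(p_0\ln(p/p_0),\,n\bar I)$.
\end{enumerate}
\end{theorem}

So $\gamma=1$ for normal, binomial and Poisson responses on every $\Theta$. The same holds for gamma and negative binomial responses with shape at least one.

For smaller shapes the constant can be arbitrarily large. Take the gamma family with shape $s<1$ and the uniform prior on the means $1$ and $A>1$. The likelihood ratio in favour of $A$ is always at least $A^{-s}$, so the posterior mean is at least $A^{1-s}/2$. Therefore $\rho\ge\frac s2\{(1-s)\ln A-1-\ln2\}$, while $I\le\ln2$.

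\subsection{Sharp adaptive minimaxity}

The second part of Theorem \ref{th:upper} gives sharp adaptation in every family when $p_0\ln(p/p_0)=o(n)$. The rest of the curve is more delicate.

Say that {\em mixtures are identifiable} if $\pi\mapsto f_\pi$ is injective on all probability measures on $\Theta$. By analyticity, this holds if the support of $\nu$ has a finite accumulation point. By uniqueness in the moment problem on a compact interval, it also holds if the support is $\{0,1,2,\ldots\}$.

\begin{theorem}\label{th:adapt}
Suppose that mixtures are identifiable. Let $n\to\infty$, and let $\bar p\le n$ satisfy $p/\bar p\to\infty$. For any designs $X$ there are estimators such that
$$\max_{1\le p_0\le\bar p}\ \frac{\sup_{\bbeta\in\cb(p_0)}\mE KL(X\bbeta,\widehat\btheta)}{R^*(n,p,p_0)}\le1+o(1).$$
\end{theorem}

Theorem \ref{th:logit} below shows that identifiability cannot be dropped.

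\subsection{The constant of maximum likelihood}

For $0<\alpha<1$, the Chernoff divergence is
$$d_\alpha(\theta,\zeta)=-\ln\int f_\theta^{1-\alpha}f_\zeta^\alpha\,d\nu=(1-\alpha)b(\theta)+\alpha b(\zeta)-b((1-\alpha)\theta+\alpha\zeta).$$
For vectors it is summed over coordinates. Put
$$\Gamma_\alpha=\sup_{\theta\ne\zeta\in\Theta}\frac{KL(\theta,\zeta)}{d_\alpha(\theta,\zeta)},\qquad\Gamma=\inf_{0<\alpha<1}\Gamma_\alpha.$$
These numbers are finite. Letting $\zeta\to\theta$ gives $\Gamma\ge4$, with equality for the normal family.

\begin{theorem}\label{th:mle}
Let $p/p_0\to\infty$. For an estimation procedure, put
$$W=\sup_{n,\,X}\ \sup_{\bbeta\in\cb(p_0)}\frac{\mE KL(X\bbeta,\widehat\btheta)}{p_0\ln(p/p_0)}.$$
\begin{enumerate}
\item If $\widehat\btheta$ maximizes the likelihood over $X\cb(p_0)$, then $W\to\Gamma$.
\item Fix $0<\alpha<1$, and let $\epsilon\to0$ with $\ln(1/\epsilon)=o(\ln(p/p_0))$. If $\widehat\btheta$ maximizes $\ell(\bzeta)-D_\epsilon(|M|)/\alpha$ over all $M$ and $\bzeta\in S_M$, then $\limsup W\le\Gamma_\alpha$. If $\alpha<1/2$, then also $\liminf W\ge\Gamma$.
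\end{enumerate}
\end{theorem}

Consequently, the leading coefficient of a $k\ln(p/k)$ penalty need not grow with $\cu/\cl$. Any coefficient $1/\alpha>1$ gives the minimax rate.

\subsection{Example: logistic regression}

Let $b(\theta)=\ln(1+e^\theta)$ and $\Theta=[-C_0,C_0]$. Then $\cu/\cl=\cosh^2(C_0/2)$ and $\bar I=KL(C_0,0)$. The two constants satisfy
$$\gamma=1,\qquad\tfrac12\log_2(\cu/\cl)\le\Gamma\le4+2C_0.$$
The lower bound follows from $KL(0,C_0)=\ln\cosh(C_0/2)$ and $d_\alpha(0,C_0)\le\ln2$. For the upper bound, take $\alpha=1/2$ and use
$$KL(f\|g)\le(2+\ln\|f/g\|_\infty)\int(\sqrt f-\sqrt g)^2$$
(Birg\'e \& Massart, 1998). Thus extreme probabilities cost best subset selection a factor of order $\ln(\cu/\cl)$, but do not change the minimax constant.

Bernoulli mixtures are not identifiable, and adaptation has a price.

\begin{theorem}\label{th:logit}
In logistic regression, let $p_0\to\infty$, $\ln p_0=o(\ln p)$ and $p_0\ln(p/p_0)/n\to t\in(0,\bar I]$. Then
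$$R^*(n,p,p_0)/n\to\Psi(t)\le t-2\cl t^2.$$
However, for some designs, every estimator with risk $o(n)$ over $\cb(1)$ has maximal risk at least $(1-o(1))nt$ over $\cb(p_0)$. For all designs, some estimator has risk $o(n)$ over $\cb(1)$ and at most $(1+o(1))nt$ over $\cb(p_0)$.
\end{theorem}

Since $R^*(n,p,1)=o(n)$ here, asking only for the correct rate over $\cb(1)$ already raises the worst-case risk over $\cb(p_0)$ by the factor $t/\Psi(t)>1$.

\section{Possible extensions}\label{sec:ext}

The estimators in Theorems \ref{th:upper} and \ref{th:adapt} come from a minimax theorem. They need not be sparse, and we make no claim about computing them. The least favourable designs constructed below are collinear, and a particular design may have a smaller risk. The lower bounds in Theorem \ref{th:mle} use large $n$. For the penalized estimator, the two bounds coincide only when $\alpha<1/2$ minimizes $\Gamma_\alpha$. Unbounded $\Theta$, and a description of all families with $\gamma=1$, are left open.

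\section*{Appendix}

We begin with two lemmas. For a prior $\Pi$ on pairs $(M,\btheta)$ with $\btheta\in S_M$, let ${\cal R}(\Pi)$ be the Bayes risk. We write $H$ for entropy and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.

We use the minimax theorem of Fan (1953). It allows the minimum over a compact convex set and the supremum over a convex set to be interchanged, provided the function is convex and lower semicontinuous in the first variable and concave in the second.

\begin{lemma}\label{lem:minimax}
Let $g$ be a real function on a set of pairs $(M,\btheta)$. If ${\cal R}(\Pi)\le\int g\,d\Pi$ for all priors on this set, then some estimator has risk at most $g$ throughout the set.
\end{lemma}

\begin{proof}
The estimators form a weakly compact convex subset of $L^2(P_{\btheta_0})^n$, for any fixed $\btheta_0\in\Theta^n$. Each risk is convex. It is norm lower semicontinuous by Fatou's lemma, since all $P_{\btheta}$ are equivalent. It is therefore weakly lower semicontinuous, and the minimax theorem applies to the integral of the risk minus $g$.
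\end{proof}

\begin{lemma}\label{lem:loo}
Fix $M$ and $\btheta\in S_M$. For $A\subset\{1,\ldots,n\}$, let $\widehat\btheta^A$ be a maximum likelihood estimator over $S_M$ based on $(Y_i)_{i\in A}$. Then
$$\sum_{i\in A}\mE(\widehat\theta_i^{A\setminus i}-\theta_i)^2\le C|M|.$$
\end{lemma}

\begin{proof}
Let $\|\cdot\|_A$ be the Euclidean norm on the coordinates in $A$. Let $P$ be the orthogonal projection onto the restriction of $E_M$ to $A$, and put $h_i=P_{ii}$. Then $\sum h_i\le|M|$.

The first-order condition for $u=\widehat\btheta^A$ on the convex set $S_M$ gives $\cl\|u-\btheta\|_A\le\|P(\bY-b'(\btheta))_A\|$. Hence $\mE\|u-\btheta\|_A^2\le C|M|$.

Fix $i\in A$ and put $w=u-\widehat\btheta^{A\setminus i}$. The first-order conditions for the two estimators give
$$\cl\|w\|_{A\setminus i}^2\le(Y_i-b'(u_i))w_i.$$
Also $w_i^2\le h_i\|w\|_A^2$, because $w\in E_M$. If $h_i\le1/2$, then $w_i^2\le2h_i\|w\|^2_{A\setminus i}$. This yields $|w_i|\le2h_i|Y_i-b'(u_i)|/\cl$ and $\mE w_i^2\le Ch_i$. If $h_i>1/2$, the last bound holds because $\Theta$ is bounded. Now sum over $i$.
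\end{proof}

\subsection*{Proof of Theorem \ref{th:upper}}

{\em Step 1.} Fix $\Pi$, and let $\sigma$ be an independent uniform permutation of $\{1,\ldots,n\}$. Put $Z_j=Y_{\sigma(j)}$ and ${\cal F}_j=(\sigma,Z_1,\ldots,Z_j)$. Let $\pi_j$ be the conditional law of $\theta_{\sigma(j)}$ given ${\cal F}_{j-1}$.

Given ${\cal F}_{j-1}$, the pair $(\theta_{\sigma(j)},Z_j)$ is a one-observation experiment with prior $\pi_j$. The Bayes estimator based on all the data does at least as well as any estimator based on ${\cal F}_j$. Since $\sigma(j)$ is uniform, for every $j$,
\begin{equation}\label{eq:one}
{\cal R}(\Pi)/n\le\mE\rho(\pi_j)\le\mE\Psi(I(\pi_j)).
\end{equation}

\noindent{\em Step 2.} By the chain rule,
$$\mE I(\pi_j)=I(M;Z_j\mid{\cal F}_{j-1})+I(\btheta;Z_j\mid{\cal F}_{j-1},M).$$
The first terms sum to at most $H(M)\le\mE\ln\{2^{|M|}\binom p{|M|}\}$.

The second term is the smallest expected divergence from $f_{\theta_{\sigma(j)}}$ to a density depending only on $({\cal F}_{j-1},M)$. Use the density with parameter $\widehat\theta_i^{A\setminus i}$, where $A=\{\sigma(1),\ldots,\sigma(j)\}$ and $i=\sigma(j)$. Given $A$, the index $i$ is uniform on $A$. Lemma \ref{lem:loo} therefore bounds this term by $C\,\mE|M|/j$. Since $\sum_{\epsilon n<j\le n}1/j\le\ln(e/\epsilon)$,
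$$\sum_{j>\epsilon n}\mE I(\pi_j)\le\mE D_\epsilon(|M|).$$

\noindent{\em Step 3.} This sum has $n'\ge(1-\epsilon)n$ terms. By concavity,
\begin{equation}\label{eq:avg}
\frac1{n'}\sum_{j>\epsilon n}\mE\Psi(I(\pi_j))\le\frac1{1-\epsilon}\Psi\Big(\frac{\mE D_\epsilon(|M|)}n\Big).
\end{equation}
Combine (\ref{eq:one}), (\ref{eq:avg}) and Lemma \ref{lem:minimax}. Restricting to $|M|=p_0$ gives part 1. Allowing all $M$ and using $\Psi(t)\le\gamma t$ gives part 2. \qed

\subsection*{Proof of Theorem \ref{th:exact}}

The upper bound is Theorem \ref{th:upper} with $\epsilon=1/\ln(p/p_0)$. For the lower bound, let $r(m,N)$ be the supremum of the Bayes risks of uniform priors on lists of $N$ vectors in $\Theta^m$.

\medskip\noindent{\em Step 1.} Fix $0<\eta<1$ and a finite set $\cal P$ of priors. We claim that, as $N\to\infty$, uniformly in $m$ and $\pi_1,\ldots,\pi_m\in\cal P$,
\begin{equation}\label{eq:code}
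\sum_iI(\pi_i)\le(1-\eta)\ln N\quad\Longrightarrow\quad r(m,N)\ge(1-o(1))\sum_i\rho(\pi_i).
\end{equation}
Draw a list ${\cal C}=(c_1,\ldots,c_N)$ independently from $\bigotimes_i\pi_i$. Choose $\btheta$ uniformly from it, and generate $\bY$. For fixed $i$, let $P$ be the law of $({\cal C},\bY,\theta_i)$. Let $P'$ be the product of the marginal laws of $\cal C$ and $(\bY,\theta_i)$, and let $Q$ be the law of $({\cal C},\bY)$ under $P'$.

Put $L_j=\prod_lf_{c_{jl}}(Y_l)/f_{\pi_l}(Y_l)$. With respect to $Q$ times counting measure, the density of $P$ at $\theta_i=s$ is
$$\frac1N\sum_{j=1}^NL_j{\bf 1}\{c_{ji}=s\}.$$
Its conditional $Q$-mean given $\bY$ is the density of $P'$. Under $Q$ the summands are conditionally independent, and $\mE_Q(L_j\mid\bY)=1$. Split each summand according to whether $L_j\le N^{1-\eta/2}$. Bounding the first part by its variance and the second by its mean gives
\begin{equation}\label{eq:tv}
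\|P-P'\|_1\le|{\rm supp}\,\pi_i|\,N^{-\eta/4}+2\Pr\Big\{\sum_l\ln\frac{f_{\theta_l}(Y_l)}{f_{\pi_l}(Y_l)}>\Big(1-\frac\eta2\Big)\ln N\Big\}.
\end{equation}
The terms of the last sum are independent with means $I(\pi_l)$. Their variances are at most $C_{\cal P}I(\pi_l)$, since $\cal P$ is finite and point masses contribute zero. By Chebyshev's inequality, (\ref{eq:tv}) is $O(1/\ln N)$.

Under $P'$, every estimator of $\theta_i$ from $({\cal C},\bY)$ has risk at least $\rho(\pi_i)$. The loss is bounded and $\cal P$ is finite, so under $P$ its risk is at least $(1-o(1))\rho(\pi_i)$. Summing over $i$ bounds the Bayes risk averaged over $\cal C$, and proves (\ref{eq:code}).

\medskip\noindent{\em Step 2.} We deduce that, uniformly in $m\ge1$,
\begin{equation}\label{eq:block}
r(m,N)\ge(1-o(1))\,m\Psi(\ln N/m).
\end{equation}
Choose a finite $\cal P$, containing a point mass, such that restricting (\ref{eq:psi}) to $\cal P$ leaves at least $(1-\eta)\Psi(t)$ for all $t$. This is possible: one prior with $\rho/I>(1-\eta)\gamma$ handles small $t$, a finite grid handles the rest of $[0,\bar I]$, and $\Psi$ is constant afterwards.

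If $m\bar I\le(1-\eta)\ln N$, apply (\ref{eq:code}) with a maximizer of $\rho$ over $\cal P$ in every coordinate. Otherwise take optimal weights $w_l$ on $\cal P$ for $t=(1-\eta)\ln N/m$. Use the $l$-th prior in $\lfloor mw_l\rfloor$ coordinates and the point mass elsewhere. Then
$$\sum_i\rho(\pi_i)\ge(1-\eta)^2m\Psi(\ln N/m)-|{\cal P}|\Psi(\bar I).$$
The last term is negligible, because $m\Psi(\ln N/m)\ge\Psi(1)\min(m,\ln N)\to\infty$. Letting $\eta\to0$ proves (\ref{eq:block}).

\medskip\noindent{\em Step 3.} We may assume $p_0\le n$. Otherwise replace $p_0$ by $n$, which leaves the argument of $\Psi$ above $\bar I$.

Put $N=\lfloor p/p_0\rfloor$. Split the rows into $p_0$ blocks of sizes $m_l\in\{\lfloor n/p_0\rfloor,\lceil n/p_0\rceil\}$. Let $X$ be block diagonal, with a list from Step 2 as the $N$ columns of each block. Set unused columns to zero.

Choose one column uniformly and independently in each block, with coefficient one. This prior is supported on $\cb(p_0)$, and the Bayes risks of the blocks add. Hence
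$$R^*\ge(1-o(1))\,n\Psi\Big(\frac{\ln N}{n/p_0+1}\Big).$$
If the argument is at least $\bar I$, we are done. Otherwise $n/p_0\to\infty$, and concavity completes the proof. \qed

\subsection*{Proof of Theorem \ref{th:gamma}}

The Bayes estimator $\widetilde\theta$ satisfies $b'(\widetilde\theta)=\widetilde\mu=\mE(\mu\mid Y)$. With $\phi(\mu)=\theta\mu-b(\theta)$, we have $\rho=\mE\phi(\mu)-\mE\phi(\widetilde\mu)$ and $I=\mE\phi(\mu)-\mE\ln f_\pi(Y)$. Thus, for any $\theta_0$,
\begin{equation}\label{eq:gap}
I-\rho=\mE\{\phi(\widetilde\mu)-\ln f_\pi(Y)\}=\mE KL(\widetilde\theta,\theta_0)-KL(f_\pi\|f_{\theta_0}).
\end{equation}

\noindent{\em Step 1: part 1.} Take an interior point $\theta_0$ with mean $\mu_0$. Let $\pi$ be uniform on the means $\mu_0\pm s$, and let $s\to0$. Write $\xi=Y-\mu_0$, and evaluate $V$ and its derivatives at $\mu_0$. Taylor expansion gives
$$\frac{\widetilde\mu-\mu_0}{s^2}\to\frac\xi V,\qquad\frac{f_\pi/f_{\theta_0}-1}{s^2}\to\frac{\xi^2-V'\xi-V}{2V^2}.$$
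For any $a>0$ and small $s$, both quotients are bounded by $C_ae^{a|Y|}$, so dominated convergence applies.

The third and fourth cumulants are $VV'$ and $V(V')^2+V^2V''$. Hence $\mE_{\theta_0}(\xi^2-V'\xi-V)^2=V^2(V''+2)$. By (\ref{eq:gap}),
$$I-\rho=\frac{s^4}{2V^2}-\frac{s^4(V''+2)}{8V^2}+o(s^4)=\frac{2-V''}{8V^2}s^4+o(s^4).$$
Since $I\sim s^2/(2V)$, part 1 follows.

\medskip\noindent{\em Step 2: part 3.} We show that (\ref{eq:gap}) vanishes in each case.

{\sc Case 1.} For the exponential family, $\nu$ is Lebesgue measure on $(0,\infty)$ and $\phi(\mu)=-1-\ln\mu$. Let $S(y)=\Pr(Y\ge y)$ under the mixture. Then $\widetilde\mu=S/f_\pi$. So $I-\rho=-1-\mE\ln S(Y)=0$, because $S(Y)$ is uniform. This is the classical expression of entropy through the hazard rate.

{\sc Case 2.} For the geometric family, $\nu$ is counting measure and $\phi(\mu)=\mu\ln\mu-(1+\mu)\ln(1+\mu)$. Now $f_\pi(y)=S(y)-S(y+1)$ and $\widetilde\mu=S(y+1)/f_\pi(y)$. Therefore
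$$f_\pi\{\phi(\widetilde\mu)-\ln f_\pi\}=S(y+1)\ln S(y+1)-S(y)\ln S(y),$$
which sums to zero.

{\sc Case 3.} For the hyperbolic secant family, $d\nu=dy/(2\cosh(\pi y/2))$, $f_\theta=e^{\theta y}\cos\theta$ and $\mu=\tan\theta$, with $|\theta|<\pi/2$. Put $G(z)=\mE e^{\theta z}$. Its real part is positive on the strip $|{\rm Im}\,z|\le1$. So $F=G\ln G$ is holomorphic there, and $F(0)=0$. Moreover, $G(y+i)=f_\pi(y)(1+i\widetilde\mu)$, whence
$$f_\pi\{\phi(\widetilde\mu)-\ln f_\pi\}=-{\rm Re}\,F(y+i).$$
The function $F(z)/\sinh(\pi z/2)$ has no poles in the strip. It decays exponentially because $\max_\Theta|\theta|<\pi/2$. Cauchy's theorem and $\sinh(\pi(y\pm i)/2)=\pm i\cosh(\pi y/2)$ give $\int\{F(y+i)+F(y-i)\}\,d\nu=0$. The integrand equals $2\,{\rm Re}\,F(y+i)$, as required.

\medskip\noindent{\em Step 3: part 2.} By Morris (1982), up to affine transformations, the quadratic families are the normal, the Poisson, and the convolution powers of four others: Bernoulli, exponential, geometric and hyperbolic secant. The $s$-th power of any of the last three has $V''=2/s$. In view of part 1, it remains to prove $\rho\le I$ for the normal and Poisson families and for powers $s\ge1$.

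Let $Z_s$ be the process with independent increments and cumulant function $sb$; in the Bernoulli case $s$ is an integer. Let $\rho_s$ and $J(s)$ be the Bayes risk and information of the $s$-th power.

For the normal and Poisson families, $J(1)=\int_0^1(\rho_s/s)\,ds$ (Guo {\em et al.}, 2005; Atar \& Weissman, 2012). The integrand is nonincreasing by sufficiency, so $\rho_1\le J(1)$.

For the other four families, $\rho_1\le J(1)$ holds for every prior. This follows from Step 2 or, in the Bernoulli case, from (\ref{eq:gap}) with $f_{\theta_0}=f_\pi$. Applying it to the posterior given $Z_{s-1}$ yields
$$\rho_s\le s\{J(s)-J(s-1)\}.$$
If $Z'_h$ is a conditionally independent copy of $Z_h$, then $J(u+h)-J(u)=J(h)-I(Z'_h;Z_u)$ is nonincreasing in $u$. So the monotone function $J$ is concave. Since $J(0)=0$, the last display is at most $J(s)$. \qed

\subsection*{Proof of Theorem \ref{th:adapt}}

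{\em Step 1.} Let $\pi=\sum_kw_k\pi^k$ and $J=\sum_kw_kKL(f_{\pi^k}\|f_\pi)$, so that $I(\pi)=\sum_kw_kI(\pi^k)+J$. We claim that
\begin{equation}\label{eq:ident}
(1-\epsilon)\Psi(I(\pi))\le\sum_kw_k\Psi(I(\pi^k))+C_\epsilon J.
\end{equation}
The function $\psi(t)=\Psi(t)/t$, with $\psi(0)=\gamma$, is continuous and positive. On the compact set of all probability measures on $\Theta$, the maps $\pi\mapsto I(\pi)$ and $\pi\mapsto f_\pi\in L^1(\nu)$ are continuous by dominated convergence. The second map is injective. By compactness and Pinsker's inequality, there is $\delta=\delta(\epsilon)>0$ such that
$$KL(f_{\pi^k}\|f_\pi)\le\delta\quad\Longrightarrow\quad\psi(I(\pi^k))\ge(1-\epsilon)\psi(I(\pi)).$$
The other indices have total weight at most $J/\delta$. Therefore
$$\sum_kw_k\Psi(I(\pi^k))\ge(1-\epsilon)\psi(I(\pi))\{I(\pi)-J-\bar IJ/\delta\},$$
and (\ref{eq:ident}) follows from $\psi\le\gamma$.

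\medskip\noindent{\em Step 2.} In (\ref{eq:one}), decompose $\pi_j$ according to the value of $K=|M|$, and apply (\ref{eq:ident}). The expected values of $J$ are $I(K;Z_j\mid{\cal F}_{j-1})$. They sum to at most $H(K)\le\mE\ln(2K^2)$.

Average over $j>\epsilon n$, and apply (\ref{eq:avg}) to the prior conditioned on $K=k$. Lemma \ref{lem:minimax} gives one estimator whose risk over each $\cb(k)$ is at most
$$(1-\epsilon)^{-2}\{n\Psi(D_\epsilon(k)/n)+C_\epsilon\ln(2k^2)\}.$$
Uniformly in $k\le\bar p$, we have $\ln(2k^2)=o(\min\{n,k\ln(p/k)\})$. Let $\epsilon\to0$ slowly enough, and use Theorem \ref{th:exact}. \qed

\subsection*{Proof of Theorem \ref{th:mle}}

{\em Step 1.} Let $E$ be a $d$-dimensional subspace, and put $Z(v)=\ell(\btheta+v)-\ell(\btheta)-\epsilon\|v\|^2$. We claim that
\begin{equation}\label{eq:dev}
\mE\sup\{e^{Z(v)}:v\in E,\ \btheta+v\in\Theta^n\}\le(C/\epsilon)^{d/2}.
\end{equation}
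Choose $\delta>0$ such that $\Theta_+=\Theta+[-\delta,\delta]$ is inside the interior of the natural parameter space. Define
$$A=\{v\in E:\btheta+v\in\Theta_+^n\},\qquad B=\{v\in E:\|v\|_\infty\le\delta,\ \|v\|^2\le d\}.$$
For $v$ as in (\ref{eq:dev}), $v+B\subset A$. The set $B$ is symmetric and $b''$ is bounded on $\Theta_+$. So the average of $Z$ over $v+B$ is at least $Z(v)-Cd$. By Jensen's inequality,
$$e^{Z(v)}\le\frac{e^{Cd}}{{\rm vol}(B)}\int_Ae^{Z(u)}du.$$
The integral has mean $\int_Ae^{-\epsilon\|u\|^2}du$. For each integer $j\ge1$, the part of $A$ with $\|u\|^2\le jd/\epsilon$ lies in $C\sqrt{j/\epsilon}\,B$. Summing over these shells proves (\ref{eq:dev}).

\medskip\noindent{\em Step 2: upper bounds.} Let $\widehat\btheta\in S_{\widehat M}$ and $\omega=(1-\alpha)\btheta+\alpha\widehat\btheta$. Apply (\ref{eq:dev}) to each $E_M+\mathbb R\btheta$, with $\epsilon\min(1,\cl/2)$ in place of $\epsilon$. Summing over $M$ shows that, for large $C_1$,
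$$\mE\exp\{\ell(\omega)-\ell(\btheta)-\epsilon KL(\btheta,\widehat\btheta)-D_\epsilon(|\widehat M|)\}\le1.$$
Now $\ell(\omega)-\ell(\btheta)=\alpha\{\ell(\widehat\btheta)-\ell(\btheta)\}+d_\alpha(\btheta,\widehat\btheta)$. Jensen's inequality gives
$$(\Gamma_\alpha^{-1}-\epsilon)\,\mE KL(\btheta,\widehat\btheta)\le\mE\big[D_\epsilon(|\widehat M|)-\alpha\{\ell(\widehat\btheta)-\ell(\btheta)\}\big].$$
For both estimators the right side is at most $D_\epsilon(p_0)$; for the first we take $|\widehat M|=p_0$. That estimator does not depend on $\alpha$ or $\epsilon$, so both upper bounds follow.

\medskip\noindent{\em Step 3: a difficult design.} The function $d_\alpha$ is continuous and concave in $\alpha\in[0,1]$. By the minimax theorem,
$$\frac1\Gamma=\inf\ \max_\alpha\sum_lw_l\frac{d_\alpha(\theta_l,\zeta_l)}{KL(\theta_l,\zeta_l)},$$
where the infimum is over finite mixtures of pairs. Fix $0<\eta<1$. Repeat the pairs of a nearly optimal mixture with multiplicities nearly proportional to $w_l/KL(\theta_l,\zeta_l)$. After a small perturbation, we obtain vectors $u_0\ne v_0$ with entries interior to $\Theta$ such that
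$$KL(u_0,v_0)\ge(1-\eta)\Gamma d_*,\qquad d_*=\max_\alpha d_\alpha(u_0,v_0).$$

Let $N=\lfloor p/p_0\rfloor$. Form $u$ and $v$ from $\lfloor(1-\eta)\ln N/d_*\rfloor$ copies of $u_0$ and $v_0$. By Cram\'er's theorem, data generated from $u$ give $v$ a strictly larger likelihood with probability $N^{-1+\eta+o(1)}$.

Take a block diagonal design with $p_0$ identical blocks, and set unused columns to zero. Each block has columns $0,\ldots,N-1$ and groups of rows $G_1,\ldots,G_{N-1}$. Column $0$ equals $u$ on every group. Column $j\ge1$ equals $v$ on $G_j$ and $u$ on the other groups. Each block also has $T$ anchor rows, on which all its columns equal a fixed nonzero interior point of $\Theta$. The true $\bbeta$ gives coefficient one to column $0$ of each block and zero to all other columns.

\medskip\noindent{\em Step 4: lower bounds.} Fix $p$, $p_0$ and the responses outside the anchor rows, and let $T\to\infty$. The rest of the criterion is bounded. By the law of large numbers on the anchor rows, the sum of the fitted coefficients in each block therefore tends to one. In particular, each block contains a selected column.

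For large $T$, the fit in a block can be replaced by any single column of that block with the same coefficient sum. This is feasible and leaves the anchor likelihood unchanged. Hence, at any limit point of the fit, a block with just one selected column uses a column of largest likelihood.

With probability at least $1-\exp(-N^{\eta+o(1)})$, some column of a given block strictly beats column $0$. If that block has just one selected column, its limiting loss is at least
$$KL(u,v)\ge(1-\eta)^2\Gamma\ln N-O(1).$$
Best subset selection has exactly one column in each block. Fatou's lemma and $\eta\to0$ prove its lower bound.

For the penalized estimator with $\alpha<1/2$, it suffices to show that $h=|\widehat M|-p_0$ is $o(p_0)$ with probability at least $1-\eta$. For each group $g$, let $\Lambda_g$ be its largest log-likelihood ratio against $u$ over feasible vectors $u+s(v-u)$. These variables are independent. Chernoff's bound for each sign of $s$ gives $\Pr(\Lambda_g>x)\le2e^{-x}$, so $\mE e^{2\alpha\Lambda_g}\le2/(1-2\alpha)$. By a union bound, there is $C'=C'(\alpha,\eta)\ge2e$ such that, with probability at least $1-\eta$, all nonempty sets $S$ of groups satisfy
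$$2\alpha\sum_{g\in S}\Lambda_g\le|S|\ln(C'p/|S|).$$
Blocks with several selected columns contain at most $2h$ of them in total. Replace each such block by column $0$, and drop any zero columns. At a limit point, optimality gives
$$h\Big\{\ln\frac p{p_0+h}-1+C_1\ln\frac e\epsilon\Big\}\le D_\epsilon(p_0+h)-D_\epsilon(p_0)\le h\ln\frac{C'p}{2h}.$$
So either $h=0$ or $\ln(1+p_0/h)\ge C_1\ln(e/\epsilon)-1-\ln C'\to\infty$. In both cases $h=o(p_0)$. \qed

\subsection*{Proof of Theorem \ref{th:logit}}

{\em Step 1.} For a prior $\pi$, choose $\theta_0$ with $f_{\theta_0}=f_\pi$. Put $V_0=b''(\theta_0)$ and $v={\rm Var}(\mu)$. Bounding the divergence by $\chi^2$ gives $I\le v/V_0$. The posterior mean is affine in $Y$, so its variance is $v^2/V_0$. By (\ref{eq:gap}) and Pinsker's inequality,
$$I-\rho\ge2v^2/V_0\ge2\cl I^2.$$
The function $x-2\cl x^2$ is concave and increasing on $[0,\bar I]$. Hence $\Psi(t)\le t-2\cl t^2$, and Theorem \ref{th:exact} gives the first assertion. The last assertion follows from part 2 of Theorem \ref{th:upper}, since $\gamma=1$ and $\ln p=o(n)$.

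\medskip\noindent{\em Step 2.} Fix $0<t'<t$, and choose $s\in(0,C_0)$ with $KL(s,0)=t'$. The uniform prior $\pi$ on $\{-s,s\}$ has $f_\pi=f_0$ and $I(\pi)=t'$. Use it in every coordinate of the block design from the proof of Theorem \ref{th:exact}. The blocks have $(1+o(1))\ln N/t$ rows, so the hypothesis of (\ref{eq:code}) holds for some $\eta>0$.

The summands in (\ref{eq:tv}) are now bounded. Hoeffding's inequality bounds (\ref{eq:tv}) by $N^{-a}$ for some $a>0$. We can therefore fix the lists so that the marginal law of all the data is within $p_0N^{-a}=o(1)$, in total variation, of their law under $\bbeta=0$.

An estimator with risk $o(n)$ at $\bbeta=0$ satisfies $\|\widehat\btheta\|^2=o_P(n)$ under that law, and hence also under our prior. The derivative of $KL(\theta,\cdot)$ is bounded by one, so
$$KL(\btheta,\widehat\btheta)\ge KL(\btheta,0)-\|\widehat\btheta\|_1=nt'-o_P(n).$$
Its maximal risk over $\cb(p_0)$ is thus at least $(1-o(1))nt'$. Letting $t'\uparrow t$ slowly enough completes the proof. \qed

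\section*{References}
{\small
\begin{description}
\item Abramovich, F. \& Grinshtein, V. (2016). Model selection and minimax estimation in generalized linear models. {\em IEEE Trans. Inform. Theory} 62. arXiv:1409.8491.
\item Atar, R. \& Weissman, T. (2012). Mutual information, relative entropy, and estimation in the Poisson channel. {\em IEEE Trans. Inform. Theory} 58.
\item Barron, A. \& Cover, T. (1991). Minimum complexity density estimation. {\em IEEE Trans. Inform. Theory} 37.
\item Birg\'e, L. \& Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. {\em Bernoulli} 4.
\item Chen, J. (2022). Estimating a regression function in exponential families by model selection. arXiv:2203.06656.
\item Donoho, D., Johnstone, I., Hoch, J. \& Stern, A. (1992). Maximum entropy and the nearly black object. {\em J. Roy. Statist. Soc. B} 54.
\item Fan, K. (1953). Minimax theorems. {\em Proc. Nat. Acad. Sci.} 39.
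\item Guo, D., Shamai, S. \& Verd\'u, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. {\em IEEE Trans. Inform. Theory} 51.
\item Guo, Y., Ghosh, S., Weng, H. \& Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.
\item Han, T. S. \& Verd\'u, S. (1993). Approximation theory of output statistics. {\em IEEE Trans. Inform. Theory} 39.
\item Jiao, J., Venkat, K. \& Weissman, T. (2017). Relations between information and estimation in discrete-time L\'evy channels. {\em IEEE Trans. Inform. Theory} 63.
\item Lee, K.-Y. \& Courtade, T. (2020). Linear models are most favorable among generalized linear models. arXiv:2006.05492.
\item Li, Y., Yi, G. \& Neykov, M. (2025). Minimaxity and efficiency in exponential family regression: from star-shaped to convex constraints. arXiv:2503.10794.
\item Luneau, C., Barbier, J. \& Macris, N. (2020). Information theoretic limits of learning a sparse rule. arXiv:2006.11313.
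\item Merhav, N., Guo, D. \& Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise. {\em IEEE Trans. Inform. Theory} 56.
\item Morris, C. (1982). Natural exponential families with quadratic variance functions. {\em Ann. Statist.} 10.
\item Rigollet, P. (2012). Kullback--Leibler aggregation and misspecified generalized linear models. {\em Ann. Statist.} 40.
\item Su, W. \& Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. {\em Ann. Statist.} 44.
\item van de Geer, S. (2008). High-dimensional generalized linear models and the Lasso. {\em Ann. Statist.} 36.
\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. {\em Electron. J. Statist.} 6.
\item Wyner, A. (1975). The common information of two dependent random variables. {\em IEEE Trans. Inform. Theory} 21.
\item Yang, Y. \& Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. {\em Ann. Statist.} 27.
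\item Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. {\em Ann. Statist.} 34.
\end{description}}

\end{document}
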